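\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\etamc}{\eta_{\mathrm{mc}}}
\newcommand{\etalin}{\eta_{\mathrm{lin}}}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}

\title{List Decoding of Linear Codes Below the More Capable Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kougang-Yombi and H\k{a}z{\l}a showed that transitive binary linear codes with conditional entropy $o(n)$ on the erasure channel $\BEC_q$ can be list decoded on the symmetric channel $\BSC_p$ with list size exponent $\etamc$, the ``more capable advantage'' between the two channels. We prove that for such linear codes, transitive or not, a strictly smaller exponent suffices exactly when $q>4p(1-p)$. This includes the case of equal capacities. The improvement extends to every binary memoryless symmetric channel for which $\etamc$ exceeds both zero and the difference of capacities.

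For the BSC we also give explicit bounds. If $z=2\sqrt{p(1-p)}$ and $z^2\le q\le z$, then the optimal exponent for linear codes lies between $2p\log_2(z/q)-5p$ and $2p\log_2(z/q)$, and for fixed $p$ it is $O((z-q)^2)$. Its exact value remains open.
\end{abstract}

\section{Introduction}

The more capable ordering of K\"orner and Marton~\cite{KM77} compares two channels by the information they carry about an arbitrary input. Kougang-Yombi and H\k{a}z{\l}a~\cite{KH24} made this comparison quantitative. Their advantage $\etamc(W,V)$ is the least $\eta\ge0$ such that $I(X;Y_W)+\eta\ge I(X;Y_V)$ for every input $X$, where $Y_W$ and $Y_V$ are the outputs of the channels $W$ and $V$. It tensorizes \cite[Proposition~2.4]{KH24}: every random vector $X\in\F^n$ satisfies
\begin{equation}\label{eq:tensor}
H(X|Y_W)-H(X|Y_V)\le\etamc(W,V)\,n\;.
\end{equation}
Their main application is the following.

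\begin{thm}[Theorem 1.2 in \cite{KH24}]\label{thm:kh}
Let $0<p<1/2$, $0<q<1$ and $\varepsilon>0$. Suppose that a uniform codeword $X$ from a family of transitive binary linear codes of lengths $n\to\infty$ satisfies $H(X|Y_{\BEC_q})=o(n)$. Then the family can be list decoded on $\BSC_p$ with vanishing maximal error probability and lists of size at most $2^{(\etamc(\BSC_p,\BEC_q)+\varepsilon)n}$.
\end{thm}

The constant in~\eqref{eq:tensor} is optimal, since it is attained by i.i.d.\ bits with a suitable bias. In this paper we show that linear codes cannot imitate biased bits well enough to approach it. Accordingly, let
\[
\etalin(W,V):=\sup_{n,\;\C}\ \frac{H(X|Y_W)-H(X|Y_V)}{n}\;,
\]
where $\C$ ranges over the linear subspaces of $\F^n$ and $X$ is uniform over $\C$. Throughout, entropies are in bits, $h$ is the binary entropy function, $C(W)$ is the capacity of $W$, and BMS stands for binary memoryless symmetric.

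\subsection{List decoding}

The codes $\{0\}$ and $\F$ show that $\etalin(W,\BEC_q)\ge\max(0,1-q-C(W))$. Our main result improves the exponent in Theorem~\ref{thm:kh} whenever this obvious bound leaves room for it. It needs no transitivity and covers all BMS channels.

\begin{thm}\label{thm:main}
Let $W$ be a BMS channel and $0<q<1$. Write $\etalin=\etalin(W,\BEC_q)$ and $\etamc=\etamc(W,\BEC_q)$.
\begin{enumerate}[1)]
\item If $\etamc>\max(0,1-q-C(W))$, then
\[
\etalin<\etamc\;.
\]
Otherwise the two are equal. For $W=\BSC_p$ with $0<p<1/2$, the inequality is strict if and only if $q>4p(1-p)$.
\item Every family of binary linear codes with $n\to\infty$ and $H(X|Y_{\BEC_q})=o(n)$ has list decoders $D$ with lists of size at most $2^{\etalin n+o(n)}$ such that
\[
\lim_{n\to\infty}\max_{c\in\C_n}\Pr[X\notin D(Y_W)\mid X=c]=0\;.
\]
\item Part 2) is false for every exponent smaller than $\etalin$.
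\end{enumerate}
\end{thm}

The substance of the theorem is in part 1). If a code nearly attains~\eqref{eq:tensor}, then on certain intermediate channels almost every posterior bias has roughly the same magnitude. For a linear code, whether such a bias points to the correct bit depends only on the noise. An isoperimetric inequality then forces the bias to be very sensitive to the noise. Revealing a few more bits therefore changes the posteriors quickly, and this contradicts~\eqref{eq:tensor} for a nearby channel.

\subsection{Explicit bounds for the BSC}

We do not extract a numerical gap from that argument. For the BSC we obtain explicit bounds in a different way. Fix $0<p<1/2$, let $z=2\sqrt{p(1-p)}$, and write $\etalin(p,q)$ and $\etamc(p,q)$ for the two quantities of the pair $(\BSC_p,\BEC_q)$. Recall that $z^2<h(p)<z$. Let
\[
\varphi(x)=1-h\Big(\frac{1-\sqrt x}{2}\Big),\qquad
P(x,y)=1-\varphi(x)-\varphi(y)+\varphi(xy),\qquad
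w=w(x,y)=\frac{1-x}{1-xy}\;.
\]
For $z^2<q<1$ the function $x\mapsto P(x,1-z^2)-qP(x,0)$ has maximum $\etamc(p,q)$ on $[0,1]$, attained at a unique point $x_0\in(0,1)$. Put
\begin{equation}\label{eq:theta}
\theta(y)=\frac{q\,\varphi'(x_0)}{\varphi'(x_0)-y\varphi'(x_0y)}\;,\qquad
F_y(x)=\frac{\partial}{\partial y}\big[\theta(y)P(x,y)\big]\;.
\end{equation}

\begin{thm}\label{thm:gamma}
For $z^2<q<1$,
\[
\etalin(p,q)\le\gamma(p,q):=\int_0^{1-z^2}\inf_{\lambda\ge0}\ \max_{0\le x\le1}\big\{F_y(x)+\lambda\,w(2w-1)\big\}\,dy\le\etamc(p,q)\;,
\]
and the last inequality is strict for $q\ge h(p)$. If $q=h(p)$ and $p\to1/2$, then
\[
\limsup\frac{\gamma(p,q)}{1-q}\le h\Big(\frac{2-\sqrt2}{4}\Big)-\frac12<0.101\;,\qquad\text{whereas}\qquad
\lim\frac{\etamc(p,q)}{1-q}>0.109\;.
\]
\end{thm}

At equal capacities this gain is modest. As an illustration, not used in any proof, approximate numerical evaluation at $q=h(p)=1/2$ gives $\gamma\approx0.036$ and $\etamc\approx0.038$, while the repetition code of length two gives a lower bound of about $0.018$. We do not close this gap. For small $p$, on the other hand, we determine the optimal exponent up to $O(p)$.

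\begin{thm}\label{thm:closed}
For $z^2\le q\le z$,
\[
2p\log_2\frac zq-5p\ \le\ \etalin(p,q)\ \le\ \min\left(2p\log_2\frac zq\;,\ \frac{93}{1-z^2}\ln^2\frac zq\right).
\]
The lower bound on the list size exponent is witnessed by transitive linear codes with $H(X|Y_{\BEC_q})=o(n)$.
\end{thm}

The second upper bound, whose constant is not optimized, shows that the exponent vanishes at least quadratically as $q\uparrow z$. The other two bounds give the following comparison as $p\to0$ (see~\eqref{eq:mc-lower} for the last column).
\[
\begin{array}{l|l|l}
 & \etalin(p,q)\text{ equals} & \etamc(p,q)\text{ is at least}\\ \hline
q=p^\alpha,\ \frac12<\alpha<1 & (2\alpha-1+o(1))\,h(p) & (\alpha-o(1))\,h(p)\\[2pt]
q=h(p) & h(p)-2p\log_2\log_2\frac1p+O(p) & h(p)-(1+o(1))\,p\log_2\log_2\frac1p
\end{array}
\]

We now relate these bounds to earlier work. For $q\le z^2$, Samorodnitsky's inequality~\cite{Sam16} gives $\etamc(p,q)=h(p)-q$, and H\k{a}z{\l}a~\cite{Haz22} derived the corresponding optimal list size. At the other end, Hassani, Kudekar, Mondelli and Urbanke recently sharpened the decoding threshold of~\cite{HSS21} by proving:

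\begin{thm}[Inequality (1) in \cite{HKMU26}]\label{thm:hkmu}
If $X$ is uniform over a binary linear code and $W$ is a BMS channel with Bhattacharyya parameter $q$, then $H(X|Y_W)\le H(X|Y_{\BEC_q})$.
\end{thm}

Hence $\etalin(p,q)=0$ for $q\ge z$, and our contribution for the BSC concerns the range $z^2<q<z$. There, Theorem~\ref{thm:hkmu} applied to the BSC gives $\etalin(p,q)\le z-q$, which is about $0.126$ at $q=h(p)=1/2$. The inequality of Erez, Ordentlich and Shamai~\cite{EOS24} for linear codes yields the exponent $(1-q)\big(1-\frac{1-h(p)}{1-z^2}\big)$ at rate $1-q$. This is the chord of the convex function $q\mapsto\etamc(p,q)$ over $[z^2,1]$, so it is never below $\etamc$. Unique decoding results under an additional assumption on the minimum distance appear in~\cite{KH26}.

We owe several tools to~\cite{HKMU26}: the family of interpolating channels, a correlation inequality (Lemma~\ref{lem:hkmu}), and the derivative along curves of constant Bhattacharyya parameter (Claim~\ref{clm:K}). The first upper bound in Theorem~\ref{thm:closed} is a short deduction from Theorem~\ref{thm:hkmu}. The proof of Theorem~\ref{thm:main} uses neither that theorem nor the correlation inequality.

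\paragraph{Organization}
Section~\ref{sec:def} sets up the interpolation. Section~\ref{sec:strict} proves that $\etalin<\etamc$, and Section~\ref{sec:bsc} proves the explicit bounds. Section~\ref{sec:list} passes from entropy to list size. Three routine proofs are deferred to the appendix.

\section{Definitions and basic properties}\label{sec:def}

We use the standard description of a BMS channel $W$ by a random parameter $y\in[0,1]$. On each use the channel draws $y$, flips the input with probability $(1-\sqrt y)/2$, and outputs the resulting bit together with $y$. Its Bhattacharyya parameter is $\EE\sqrt{1-y}$.

If a bit has bias $\EE(-1)^X=\pm\sqrt x$, then $P(x,y)$ is its conditional entropy after one use with parameter $y$. So, with $P_W(x):=\EE_y P(x,y)$,
\begin{equation}\label{eq:mc}
\etamc(W,V)=\max_{0\le x\le1}\big(P_W(x)-P_V(x)\big)\;,\qquad P_{\BEC_q}(x)=qP(x,0)\;.
\end{equation}
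The Taylor series of $h$ gives
\[
\varphi(x)=\sum_{j\ge1}\beta_jx^j\;,\qquad P(x,y)=\sum_{j\ge1}\beta_j(1-x^j)(1-y^j)\;,\qquad
\beta_j=\frac1{2j(2j-1)\ln2}\;,\qquad\sum_{j\ge1}\beta_j=1\;.
\]
The next claim, proved in the appendix, is a form of Descartes' rule of signs.

\begin{clm}\label{clm:peak}
Let $G(x)=\sum_j\beta_jd_j(1-x^j)$, where $(d_j)$ is a bounded nonzero sequence in which no negative term comes after a positive one. If $G'(x_0)=0$ for some $x_0\in(0,1)$, then there is $\kappa>0$ such that $G(x)\le G(x_0)-\kappa(x-x_0)^2$ on $[0,1]$.
\end{clm}

\begin{defn}
The channel $V_{\theta,y}$ acts as the BSC with crossover probability $(1-\sqrt y)/2$ with probability $\theta$, and reveals its input otherwise. The receiver is told which case occurred.
\end{defn}

Thus $V_{q,0}$ is equivalent to $\BEC_q$, $V_{1,1-z^2}$ is $\BSC_p$, and $P_{V_{\theta,y}}(x)=\theta P(x,y)$.

Let $X$ be uniform over a linear code $\C\subseteq\F^n$, and write $\rho=\sqrt y$ and $b=\artanh\rho$. Let $Y=X+N$ with $N$ i.i.d.\ $\Ber((1-\rho)/2)$, and let $T$ contain each coordinate independently with probability $\theta$. The output of $V_{\theta,y}$ is equivalent to $O=(T,Y,X_{T^c})$. We write $\C_T$ for the subcode supported in $T$, and $O_{-i}$ for the output at the coordinates other than $i$. Let
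\[
\Phi(\theta,y)=\frac{H(X|O)}n\;,\qquad m_i=\EE[(-1)^{X_i}|O_{-i}]\;,\qquad x_i=m_i^2\;,\qquad M_i=\EE[(-1)^{X_i}|O]\;.
\]
For $i\in T$, Bayes' rule reads
\begin{equation}\label{eq:bayes}
\artanh M_i=\artanh m_i+(-1)^{Y_i}b\;.
\end{equation}
We use $\overline{\EE}$ and $\overline{\Pr}$ when $i$ is a uniform coordinate and the experiment is conditioned on $i\in T$.

The function $\Phi$ is continuous, polynomial in $\theta$, and smooth for $0<y<1$. Its derivatives are given by the usual computation with generalized EXIT functions~\cite{MMRU09}, recalled in the appendix.

\begin{lem}\label{lem:der}
For $0<\theta\le1$ and $0<y<1$,
\[
\partial_\theta\Phi=\overline{\EE}P(x_i,y)=\overline{\EE}\,h\Big(\frac{1-M_i}2\Big),\qquad
\partial_y\Phi=\theta\,\overline{\EE}\,\partial_yP(x_i,y),\qquad
\theta\,\partial_\theta^2\Phi=\overline{\EE}\sum_{j\in T\setminus\{i\}}I_{ij}\;,
\]
where $I_{ij}$ is the mutual information of $X_i$ and $X_j$ under the posterior given $O$. In particular, $\Phi$ is convex in $\theta$.
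\end{lem}

Now let $x_0,q\in(0,1)$ be arbitrary and define $\theta(y)$ and $F_y$ by~\eqref{eq:theta}. Then $\theta(0)=q$ and $\theta'>0$. As long as $\theta(y)\le1$, Lemma~\ref{lem:der} gives
\begin{equation}\label{eq:path}
\Phi(\theta(y),y)-\Phi(q,0)=\int_0^y\overline{\EE}F_t(x_i)\,dt\;,
\end{equation}
where the expectation at $t$ is for the channel $V_{\theta(t),t}$. Let
\[
G_y(x):=\theta(y)P(x,y)-qP(x,0)=\int_0^yF_t(x)\,dt\;.
\]
The path is chosen so that the same $x_0$ is the worst case all along it.

\begin{clm}\label{clm:path}
For $0<y<1$, both $F_y$ and $G_y$ satisfy the conclusion of Claim~\ref{clm:peak} at $x_0$.
\end{clm}
\begin{proof}
By~\eqref{eq:theta}, $\theta(y)\partial_xP(x_0,y)=-q\varphi'(x_0)$ for all $y$, so $F_y'(x_0)=G_y'(x_0)=0$. For $G_y$ the sequence $d_j=\theta(y)(1-y^j)-q$ is strictly increasing. For $F_y$,
\[
d_j=(1-y^j)\left(\theta'(y)-\frac{\theta(y)}{1-y}\cdot\frac{j}{1+y^{-1}+\dots+y^{-(j-1)}}\right),
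\]
and the second factor is bounded and strictly increasing in $j$.
\end{proof}

\section{Strict improvement for linear codes}\label{sec:strict}

Here we prove part 1) of Theorem~\ref{thm:main}. It is enough to gain something on a short initial piece of the path.

\begin{pro}\label{pro:short}
Let $x_0,q\in(0,1)$ and $a=\artanh\sqrt{x_0}$. If $y_1>0$ satisfies $\artanh\sqrt{y_1}\le a/10$ and $\theta(y_1)\le1$, then
\[
\etalin(V_{\theta(y_1),y_1},\BEC_q)<G_{y_1}(x_0)\;.
\]
\end{pro}

Its proof rests on the following lemma, which is where linearity enters.

\begin{lem}\label{lem:spread}
For every $a>0$ there is $\kappa_a>0$ such that, for every linear code, every $0<\theta\le1$ and every $y$ with $0<\artanh\sqrt y\le a/10$,
\[
\overline{\Pr}\big[\artanh|M_i|\notin[a/2,2a]\big]\cdot\big(1+\partial_\theta^2\Phi(\theta,y)\big)\ge\kappa_a\;.
\]
\end{lem}

We first deduce the theorem, and then prove the proposition and the lemma.

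\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1)]
Let $G=P_W-P_{\BEC_q}$, so that $\etamc=\max G$, $G(0)=1-q-C(W)$ and $G(1)=0$. We know that $\max(G(0),G(1))\le\etalin\le\etamc$, which settles the case of equality.

In the other case $G$ has a maximum at some $x_0\in(0,1)$. Its coefficients $d_j=1-q-\EE y^j$ are nondecreasing, so Claim~\ref{clm:peak} gives $G(x)\le G(x_0)-\kappa(x-x_0)^2$. Consider the path associated with this $x_0$. As $y\to0$, we have $G_y\to0$ uniformly on $[0,1]$ and $G_y''\to0$ uniformly near $x_0$. Also $G_y'(x_0)=0$. Hence, for small enough $y_1>0$,
\[
G_{y_1}(x_0)-G_{y_1}(x)\le\kappa(x-x_0)^2\qquad\text{for all }x\in[0,1]\;,
\]
and $G-G_{y_1}$ is maximized at $x_0$. Take such a $y_1$ that also meets the assumptions of Proposition~\ref{pro:short}, and let $V=V_{\theta(y_1),y_1}$. By~\eqref{eq:mc}, $\etamc(W,V)=G(x_0)-G_{y_1}(x_0)$. Therefore, by~\eqref{eq:tensor},
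\[
\etalin(W,\BEC_q)\le\etamc(W,V)+\etalin(V,\BEC_q)<G(x_0)=\etamc(W,\BEC_q)\;.
\]

For $W=\BSC_p$ we have $d_j=1-q-(1-z^2)^j$. If $q\le z^2$, then all $d_j$ are nonnegative and $G$ is maximized at $0$. If $q>z^2$, then $G'(0)=-\beta_1d_1>0$, and $G'(x)\to-\infty$ as $x\to1$ because $d_j\to1-q$ and $\sum_jj\beta_j=\infty$. In that case $\max G>\max(G(0),G(1))$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:short}}

By Claim~\ref{clm:path}, the quantity $F_y(x_0)-\overline{\EE}F_y(x_i)$ is nonnegative. Suppose that the proposition is false. Then, by~\eqref{eq:path}, its integral over $(0,y_1)$ tends to zero along some sequence of linear codes. All limits below are along this sequence. After passing to a subsequence, the integrand tends to zero for almost every $y$. Fix one such $y\in(0,y_1)$ and let $\theta_0=\theta(y)$. Claim~\ref{clm:path} and~\eqref{eq:path} give
\begin{equation}\label{eq:tight}
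x_i\to x_0\ \text{ in probability on }V_{\theta_0,y}\;,\qquad
\Phi(\theta_0,y)-\Phi(q,0)\to G_y(x_0)\;.
\end{equation}

We first bound the curvature of $\Phi$ near $\theta_0$. The function $P(\cdot,y)$ is bounded on $[0,1]$ and differentiable at $x_0$, so $|P(x,y)-P(x_0,y)|$ is at most a constant times $|x-x_0|$. By~\eqref{eq:tensor}, \eqref{eq:mc} and Claim~\ref{clm:path}, there is $A>0$, independent of the code, such that for $0\le s\le\theta_0$,
\[
\Phi(\theta_0-s,y)-\Phi(q,0)\le\max_x\big(G_y(x)-sP(x,y)\big)\le G_y(x_0)-sP(x_0,y)+As^2\;.
\]
Let $\psi(s)=\Phi(\theta_0-s,y)-\Phi(\theta_0,y)+sP(x_0,y)$. This function is convex and $\psi(0)=0$. By~\eqref{eq:tight} and Lemma~\ref{lem:der}, we have $\psi'(0)=o(1)$ and $\psi(s)\le As^2+o(1)$.

Fix $0<\varepsilon<q/2$. Convexity gives $\psi(\varepsilon)\ge\varepsilon\psi'(0)=o(1)$ and
\[
\varepsilon\psi'(\varepsilon)\le\psi(2\varepsilon)-\psi(\varepsilon)\le4A\varepsilon^2+o(1)\;.
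\]
So eventually $\psi'(\varepsilon)-\psi'(0)\le5A\varepsilon$. By the mean value theorem and the monotonicity of $\psi'$, there is $\theta_*\in[\theta_0-\varepsilon,\theta_0]$, depending on the code, with
\begin{equation}\label{eq:curv}
\partial_\theta^2\Phi(\theta_*,y)\le5A\;,\qquad
\partial_\theta\Phi(\theta_0,y)-\partial_\theta\Phi(\theta_*,y)\le5A\varepsilon\;.
\end{equation}

Next we locate the posterior biases at $\theta_*$. Couple the two experiments so that they share $X$ and $Y$ and their noisy sets satisfy $i\in T_*\subseteq T_0$. Let $M_i^*$ and $M_i^0$ be the two biases. By Lemma~\ref{lem:der}, the difference in~\eqref{eq:curv} is the average relative entropy between the two posteriors of $X_i$. Pinsker's inequality gives
\[
\overline{\EE}(M_i^*-M_i^0)^2\le10A\varepsilon\;.
\]
By~\eqref{eq:bayes} and~\eqref{eq:tight}, $\artanh|M_i^0|\in[0.8a,1.2a]$ with probability $1-o(1)$. Markov's inequality now shows that
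\[
\overline{\Pr}\big[\artanh|M_i^*|\notin[a/2,2a]\big]\le A'\varepsilon+o(1)\;,
\]
where $A'$ depends only on $A$ and $a$. Lemma~\ref{lem:spread} at $(\theta_*,y)$ yields $A'\varepsilon(1+5A)\ge\kappa_a$ in the limit. This is false for small $\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

For $f:\{0,1\}^k\to\mathbb R$, let $D_jf$ be the value of $f$ with coordinate $j$ set to $1$ minus its value with that coordinate set to $0$. We need a functional form of the isoperimetric inequalities of Margulis and Talagrand~\cite{Mar74,Tal93}. Inequalities of this form are due to Bobkov and G\"otze~\cite{Bob97,BG99}, and a proof of this version is in the appendix.

\begin{lem}\label{lem:iso}
For every product measure on $\{0,1\}^k$ and every $f:\{0,1\}^k\to[0,1]$,
\[
\EE f\,(1-\EE f)\le\EE\sqrt{f^2(1-f)^2+\textstyle\sum_j(D_jf)^2}\;.
\]
\end{lem}

Fix $T$ and $i\in T$, and let $S=(-1)^{X_i}M_i$. By linearity, the codewords consistent with $O$ are $X+c$ for $c\in\C_T$, with posterior weights proportional to $e^{-2b\wt(N_T+c)}$. The number $S$ is the mean of $(-1)^{c_i}$ under these weights. In particular, \emph{$S$ is a function of $N_T$ alone}.

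Flipping $N_j$ multiplies the weights with $c_j=1$, relative to the others, by $t=e^{\pm4b}$. Consequently $\artanh S$ changes by at most $2b\le a/5$, unless $S$ is identically $1$. Moreover, with moments taken under the weights before the flip,
\[
|D_jS|=\frac{2\,|t-1|\,|\Cov(c_i,c_j)|}{1+(t-1)\Pr[c_j=1]}\le2e^{4b}|\Cov(c_i,c_j)|\;.
\]
The total variation distance between the law of $(c_i,c_j)$ and the product of its marginals is $2|\Cov(c_i,c_j)|$. Pinsker's inequality therefore gives
\begin{equation}\label{eq:grad}
(D_jS)^2\le e^{a}I_{ij}\;.
\end{equation}

Let $\tau=\tanh(a/4)$ and $f=\min(1,\max(0,S/\tau))$. Let $B$ be the event $\artanh|M_i|\notin[a/2,2a]$. Outside $B$ we have $f\in\{0,1\}$, and no single flip changes $f$, since $a/2-a/5>a/4$. Apply Lemma~\ref{lem:iso} to $f$ as a function of $N_T$, using~\eqref{eq:grad} for $j\ne i$ and $|D_if|\le1$:
\[
\EE f\,(1-\EE f)\le\EE\left[\mathbf 1_B\sqrt{2+\tau^{-2}e^a\textstyle\sum_{j\in T\setminus\{i\}}I_{ij}}\right].
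\]

On the other hand, $B$ is determined by $O$. Given an output outside $B$, the two signs of $S$ have probabilities $(1\pm|M_i|)/2\ge r:=(1-\tanh2a)/2$. Hence $\EE f$ and $1-\EE f$ are both at least $r(1-\Pr[B])$. One of them is at least $1/2$, so their product is at least $r(1-\Pr[B])/2$.

Average over $i$ and $T$, and let $\delta=\overline{\Pr}[B]$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:der},
\[
\frac{r^2(1-\delta)^2}4\le\delta\,\big(2+\tau^{-2}e^a\,\partial_\theta^2\Phi\big)\;.
\]
This proves the lemma when $\delta\le1/2$, and for $\delta>1/2$ it is immediate. \qed

\section{Bounds for the $\BSC_p$ and the $\BEC_q$}\label{sec:bsc}

In this section $0<y<1$. For $i\in T$, let $U_i=\EE[(-1)^{N_i}|O]$ be the posterior bias of the noise, and let $w_i=w(x_i,y)$. We recall the correlation inequality of Hassani, Kudekar, Mondelli and Urbanke together with their proof.

\begin{lem}[Inequality (6) in \cite{HKMU26}]\label{lem:hkmu}
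For every $j\ge1$ we have $Q_j:=\overline{\EE}\,[U_i-U_i^{2j+1}]\ge0$.
\end{lem}
\begin{proof}
Given $O$, the posterior $\mu$ of $N_T$ is proportional to $e^{-2b\wt(\cdot)}$ on a coset of $\C_T$. For $c\in\C_T$, the relative entropy in nats between $\mu$ and its translate by $c$ is $2b\sum_{i\in T}c_iU_i\ge0$. Let $c$ be the sum of $2j$ independent samples from $\mu$, so that $\EE c_i=(1-U_i^{2j})/2$, and average over $c$ and $O$.
\end{proof}

Given $|m_i|=m$, equation~\eqref{eq:bayes} says that
\begin{equation}\label{eq:U}
U_i=\frac{\rho\pm m}{1\pm\rho m}\quad\text{with probability }\frac{1\pm\rho m}2\;,\qquad\text{and then}\quad
1-U_i^2=\frac{(1-y)(1-x_i)}{(1\pm\rho m)^2}\;.
\end{equation}
Summing over the two signs, we get
\begin{equation}\label{eq:moments}
\EE\big[U_i(1-U_i^2)\,\big|\,m_i\big]=\rho(1-y)\,w_i(2w_i-1)\;,\qquad
\EE\Big[U_i\sqrt{1-U_i^2}\,\Big|\,m_i\Big]=\rho\,w_i\sqrt{(1-y)(1-x_i)}\;.
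\end{equation}
In particular, $Q_1\ge0$ is equivalent to
\begin{equation}\label{eq:w}
\overline{\EE}\,w_i(2w_i-1)\ge0\;.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gamma}}

Let $y_p=1-z^2$ and $G=P(\cdot,y_p)-qP(\cdot,0)$. We saw in Section~\ref{sec:strict} that $G$ has a unique maximizer $x_0\in(0,1)$. The equation $G'(x_0)=0$ says exactly that $\theta(y_p)=1$, so the path ends at $\BSC_p$ and $G=G_{y_p}$. By~\eqref{eq:w}, for every $\lambda\ge0$,
\[
\overline{\EE}F_y(x_i)\le\max_x\{F_y(x)+\lambda w(2w-1)\}\;.
\]
Together with~\eqref{eq:path}, this proves $\etalin\le\gamma$. The choice $\lambda=0$ and Claim~\ref{clm:path} give $\gamma\le\int_0^{y_p}F_y(x_0)\,dy=\etamc$.

If $q\ge h(p)$, that is $1-q\le\varphi(y_p)$, then
\[
G'(1/2)\ge\sum_j\beta_j\,y_p^j\,j2^{1-j}-\Big(\sum_j\beta_jy_p^j\Big)\Big(\sum_j\beta_j\,j2^{1-j}\Big)>0
\]
by Chebyshev's sum inequality, as $y_p^j$ and $j2^{1-j}$ are nonincreasing and nonconstant. So $x_0>1/2$, and for all small $y$ the function $w(2w-1)$ is negative at $x_0$. Since $x_0$ is the unique maximizer of $F_y$, a small $\lambda>0$ makes the maximum strictly smaller than $F_y(x_0)$. Hence $\gamma<\etamc$.

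Finally, let $q=h(p)$ and $p\to1/2$. Then $y_p\to0$ and $1-q=\varphi(y_p)\sim\beta_1y_p$. Uniformly in $x$,
\[
\frac{G(x)}{1-q}=\frac{\varphi(xy_p)}{\varphi(y_p)}-\varphi(x)\longrightarrow x-\varphi(x)\;.
\]
The maximum of the limit is $\max_r\big(h(r)-4r(1-r)\big)$, and $r=0.096$ shows that it exceeds $0.109$. The limit is strictly concave and vanishes at both endpoints, so $x_0$ converges to the point of $(0,1)$ where $\varphi'=1$. It follows from~\eqref{eq:theta} that, uniformly in $y\le y_p$ and in $x$,
\[
\theta(y)\to1\;,\qquad\theta'(y)\to\beta_1\;,\qquad F_y(x)\to\beta_1(x-\varphi(x))\;,\qquad w\to1-x\;.
\]
Choose $\lambda=\beta_1\lambda_0$ with $\lambda_0=\frac12-\varphi(\frac12)=h(\frac{2-\sqrt2}4)-\frac12$. It remains to check that $x-\varphi(x)+\lambda_0(1-x)(1-2x)\le\lambda_0$, or equivalently
\[
\varphi(x)/x\ge1-3\lambda_0+2\lambda_0x\;.
\]
The left side is convex, since its Taylor coefficients are positive. The identity $\varphi(x)=\frac12\log_2(1-x)+2x\varphi'(x)$ gives $\varphi'(\frac12)=\varphi(\frac12)+\frac12$, which shows that the right side is its tangent at $x=1/2$. \qed

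\subsection{Proof of Theorem~\ref{thm:closed}}

\paragraph{The first upper bound}
Let $Y=X+N$ be the output of $\BSC_p$ and let $u=q^2/(4p)\le1-p$. Let the set $T'$ contain every $i$ with $N_i=1$, and each other $i$ independently with probability $u/(1-p)$. The pair $(Y,T')$ is the output of a BMS channel with Bhattacharyya parameter $2\sqrt{pu}=q$. So $H(X|Y,T')\le H(X|Y_{\BEC_q})$ by Theorem~\ref{thm:hkmu}. Since $T'\to N\to Y$ is a Markov chain, $H(X|Y)-H(X|Y,T')=I(N;T'|Y)\le I(N;T')$. Finally,
\[
\frac{I(N;T')}n=h(p)-(p+u)\,h\Big(\frac p{p+u}\Big)=\int_u^{1-p}\log_2\Big(1+\frac pt\Big)dt\le p\log_2\frac{1-p}u=2p\log_2\frac zq\;.
\]

\paragraph{The second upper bound}
For $U\in[-1,1]$, let
\[
K(U)=\frac{1+U}2\ln\frac{1+U}2-\frac{1-U}2\ln\frac{1-U}2=\sum_{j\ge1}\frac{U-U^{2j+1}}{2j(2j+1)}\;.
\]
Write $\overline K=\overline{\EE}K(U_i)$ and $\overline H=\ln2\cdot\overline{\EE}P(x_i,y)$. The following is the Shannon entropy case of \cite[Lemma~1]{HKMU26}.

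\begin{clm}\label{clm:K}
$\overline H+2\ln2\,(1-y)\,\overline{\EE}\,\partial_yP(x_i,y)=-\overline K/\rho$.
\end{clm}
\begin{proof}
Condition on $O_{-i}$ and on $i\in T$. Let $\pi_0,\pi_1=(1\pm\rho)/2$, and let $A_\nu$ be the mean of $-\ln\Pr[N_i=\nu|O]$ given $N_i=\nu$. Then $P\ln2=\pi_0A_0+\pi_1A_1$, and the mean of $K(U_i)$ is $\pi_1A_1-\pi_0A_0$. When we differentiate $P\ln2$ in $\rho$, the derivatives of the logarithms cancel, because posterior probabilities sum to one. Hence $2\rho\ln2\,\partial_yP=(A_0-A_1)/2$. Using $1-y=4\pi_0\pi_1$, we get $\rho\ln2\,(P+2(1-y)\partial_yP)=\pi_0A_0-\pi_1A_1$.
\end{proof}

Lemma~\ref{lem:hkmu} gives $\overline K\ge0$. We need a quantitative version.

\begin{clm}\label{clm:quad}
$\overline K\ge\rho(1-y)^2\,\overline H^2/64$.
\end{clm}
\begin{proof}
By~\eqref{eq:U}, $U_i$ has mean $\rho$ and nonnegative odd moments, so $0\le Q_j\le\rho$. The binomial series gives $\sqrt{1-U^2}=\sum_{j\ge1}s_j(1-U^{2j})$, where
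\[
s_j=\frac{t_j}{2j-1}\;,\qquad\sum_{k>j}s_k=t_j:=4^{-j}\binom{2j}j\le\frac1{\sqrt{\pi j}}\;,\qquad\sum_{j\ge1}s_j=1\;.
\]
Thus $s_j\le4\sqrt j/(2j(2j+1))$, and $\sum_{j>J}s_j\le1/\sqrt J$ for every real $J>0$. Splitting the sum at $J$,
\[
R:=\overline{\EE}\,U_i\sqrt{1-U_i^2}=\sum_js_jQ_j\le4\sqrt J\,\overline K+\rho/\sqrt J\;.
\]
Optimizing over $J$ gives $R\le4(\rho\overline K)^{1/2}$. On the other hand, $1-x_i\ge(1-y)w_i$ and $0\le w_i\le1$, so~\eqref{eq:moments} and~\eqref{eq:w} give
\[
R\ge\rho(1-y)\,\overline{\EE}w_i^2\ge\rho(1-y)\,\overline{\EE}w_i/2\;.
\]
It remains to show $\overline H\le\overline{\EE}w_i$. This follows from Claim~\ref{clm:K} and $\overline K\ge0$, because
\[
-2\ln2\,\partial_yP(x,y)=\sum_j\frac{y^{j-1}(1-x^j)}{2j-1}\le\frac1{1-y}-\frac x{1-xy}=\frac w{1-y}\;.\qedhere
\]
\end{proof}

Let $s=\ln(z/q)/(1-z^2)\ge0$ and follow the path $\vartheta(y)=qe^{sy}/\sqrt{1-y}$ for $0\le y\le1-z^2$. It joins $\BEC_q$ to $\BSC_p$, and $\vartheta(y)\le z/\sqrt{1-y}\le1$. By Lemma~\ref{lem:der} and the two claims,
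\[
\ln2\,\frac d{dy}\Phi(\vartheta(y),y)=\vartheta\left(s\overline H-\frac{\overline K}{2\rho(1-y)}\right)
\le\vartheta\left(s\overline H-\frac{(1-y)\overline H^2}{128}\right)\le\frac{32zs^2}{(1-y)^{3/2}}\;.
\]
The right side integrates to $64(1-z)s^2\le64(1-z^2)s^2$, and $64/\ln2<93$.

\paragraph{The lower bound}
We use cycle codes of regular graphs of large girth, whose decoding thresholds were studied in~\cite{DZ97}. Let $d=\lceil1/q\rceil$. Then $(d-1)q<1$, and $dp\le1$ because $q\ge z^2$.

The free product of two cyclic groups $\langle g_1\rangle,\langle g_2\rangle$ of order $d$ is residually finite~\cite{Gru57}. So, for every $k$, it has a finite quotient $\Gamma$ in which no nonempty reduced word with at most $k$ syllables is trivial. Form the bipartite graph in which each $g\in\Gamma$ is an edge between the cosets $g\langle g_1\rangle$ and $g\langle g_2\rangle$. It is $d$-regular and edge-transitive, and its girth exceeds $k$. Its cycle space is a transitive linear code of length $n=|\Gamma|$, defined by $2n/d$ parity checks of weight $d$.

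On $\BEC_q$, a bit is undetermined only if its edge lies on an erased cycle. In that case the edge continues, from a fixed endpoint, along a path of $k$ further erased edges. Hence $H(X|Y_{\BEC_q})\le n((d-1)q)^k$, which is $o(n)$ as $k\to\infty$.

On $\BSC_p$, the entropy $H(X|Y)$ equals $nh(p)$ minus the entropy of the syndrome. Each check is violated with probability at most $dp$, and $h(t)\le t\log_2(e/t)$, which is increasing on $(0,1]$. Therefore
\[
\frac{H(X|Y)}n\ge p\log_2\frac1p-2p\log_2\frac e{dp}\ge p\log_2\frac{z^2}{4e^2q^2}\ge2p\log_2\frac zq-5p\;.
\]
This proves the lower bound on $\etalin$. The bound on the list size of these codes follows from~\eqref{eq:fano} below. \qed

\medskip
We also justify the last column of the table in the introduction. For $0<r\le1/2$, concavity gives $h(r+p(1-2r))-h(r)\le p\log_2(1/r)$. So the input $\Ber(r)$ shows that $\etamc(p,q)\ge h(p)-qh(r)-p\log_2(1/r)$. When $q/p\to\infty$, the choice $1/r=(q/p)\log_2(q/p)$ yields
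\begin{equation}\label{eq:mc-lower}
\etamc(p,q)\ge p\log_2\frac1q-p\log_2\log_2\frac qp-O(p)\;.
\end{equation}

\section{List decoding}\label{sec:list}

It remains to prove parts 2) and 3) of Theorem~\ref{thm:main}. In~\cite{KH24}, transitivity is needed for a sharp threshold theorem. A standard variance bound can be used in its place.

\begin{lem}\label{lem:list}
For every linear code $\C\subseteq\F^n$, every BMS channel $W$ and every $t>0$, there is a list decoder with lists of size at most $2^{H(X|Y_W)+t\sqrt n}$ and error probability at most $3/t^2$ for each codeword.
\end{lem}
\begin{proof}
Write $Y=Y_W$, and let $\Lambda_i$ be the likelihood of $Y_i$ under the input $X_i+1$ divided by its likelihood under $X_i$. By symmetry, the $\Lambda_i$ are i.i.d.\ and independent of $X$. By linearity,
\[
\imath:=-\log_2P_{X|Y}(X|Y)=\log_2\sum_{c\in\C}\ \prod_{i:c_i=1}\Lambda_i\;.
\]
Let $\imath_i$ be the same expression with $\Lambda_i$ replaced by $0$. Then $\imath-\imath_i=-\log_2P_{X_i|Y}(X_i|Y)$, whose second moment is at most $2\max_{0<s\le1}s\log_2^2s<3$. As $\imath_i$ does not depend on $\Lambda_i$, the Efron--Stein inequality \cite[Theorem~3.1]{BLM13} gives $\Var\imath\le\sum_i\EE(\imath-\imath_i)^2\le3n$.

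The decoder lists all codewords of posterior probability at least $2^{-H(X|Y)-t\sqrt n}$. It fails only when $\imath>\EE\imath+t\sqrt n$. This event is independent of $X$, and Chebyshev's inequality bounds its probability by $3/t^2$.
\end{proof}

In the other direction, a decoder with list size $L$ and average error probability $P_e$ obeys Fano's inequality
\begin{equation}\label{eq:fano}
H(X|Y_W)\le1+\log_2L+nP_e\;.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2) and 3)]
For part 2), the definition of $\etalin$ gives $H(X|Y_W)\le\etalin n+o(n)$. Apply Lemma~\ref{lem:list} with $t=n^{1/4}$.

For part 3) we add random checks to a direct sum, as is done for repetition codes in \cite[Section~3.2]{HKMU26}. Let $\eta<\etalin$. Choose $\delta>0$ and a linear code whose conditional entropies per coordinate, $e_W$ on $W$ and $e_q$ on $\BEC_q$, satisfy $e_W-e_q>\eta+2\delta$. Take a direct sum of copies of this code, of total length $n$, and impose $k=\lceil(e_q+\delta)n\rceil$ independent uniform parity checks.

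The words of the direct sum supported on the erased set form a subspace. By the law of large numbers, its dimension is at most $k-\delta n/2$ with probability $1-o(1)$. When this holds, the probability that some nonzero word in it passes all the checks is at most $2^{-\delta n/2}$. So for some choice of checks the subcode has $H(X|Y_{\BEC_q})=o(n)$.

On $W$, revealing the values of the $k$ checks lowers the conditional entropy of the direct sum by at most $k$. By symmetry, all cosets of the subcode have the same conditional entropy. Hence the subcode has $H(X|Y_W)\ge e_Wn-k\ge(\eta+\delta)n-1$. By~\eqref{eq:fano}, lists of size $2^{\eta n+o(n)}$ cannot give vanishing error probability.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Claim~\ref{clm:peak}}
Since $G'(x_0)=0$, both signs occur among the $d_j$. Choose $k$ such that $d_j\le0$ for $j\le k$ and $d_j\ge0$ for $j>k$. In the series
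\[
-x^{1/2-k}G'(x)=\sum_jj\beta_jd_j\,x^{j-k-1/2}
\]
every nonzero term has positive derivative on $(0,1)$. So $G'>0$ on $(0,x_0)$, $G'<0$ on $(x_0,1)$, and $G''(x_0)<0$. It follows that $(G(x_0)-G(x))/(x-x_0)^2$ extends to a positive continuous function on $[0,1]$. Let $\kappa$ be its minimum. \qed

\subsection{Proof of Lemma~\ref{lem:der}}
Give each coordinate its own parameters $(\theta_i,y_i)$. In the decomposition
\[
H(X|O)=H(X_i|O)+H(X|X_i,O_{-i})\;,
\]
the first term equals $\theta_i\EE P(x_i,y_i)$. Neither the second term nor the law of $x_i$ depends on $(\theta_i,y_i)$. Summing the partial derivatives over $i$ gives the first two formulas.

Next, $H(X|O)$ is multilinear in $\theta_1,\dots,\theta_n$, and its derivative in $\theta_i$ is $H(X_i|O)$ conditioned on $i\in T$. Removing $j\ne i$ from $T$ reveals $X_j$ and lowers this entropy by the mean of $I_{ij}$. The mixed derivative in $\theta_i$ and $\theta_j$ is therefore $\EE[I_{ij}\mid i,j\in T]$. Summing over ordered pairs gives the third formula. \qed

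\subsection{Proof of Lemma~\ref{lem:iso}}
Let $v(t)=t(1-t)$. We use induction on $k$, the case $k=0$ being trivial. Let $\EE_k$ be the average over the last coordinate and let $g=\EE_kf$. The difference $v(g)-\EE_kv(f)$ is the variance of $f$ in that coordinate, so it lies in $[0,(D_kf)^2/4]$. Since $0\le v\le1/4$, we get $v(g)^2\le(\EE_kv(f))^2+(D_kf)^2$. Also $D_jg=\EE_kD_jf$ for $j<k$, and $D_kf=\EE_kD_kf$. By the induction hypothesis for $g$ and the convexity of the Euclidean norm,
\[
v(\EE f)\le\EE\,\big\|\EE_k\big(v(f),D_1f,\dots,D_kf\big)\big\|\le\EE\,\big\|\big(v(f),D_1f,\dots,D_kf\big)\big\|\;,
\]
as required. \qed

\end{document}
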